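\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sign}}

\title{The Price of Classification in High Probability Lower Bounds\\ for the Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total variation distance is the expected fraction of observations that witness a difference between two distributions. Lower confidence bounds on this fraction are usually computed from a classifier. We determine how much data this approach can waste, at every rate at which the fraction may vanish. Consider any bound that is valid conditionally on the pooled sample and on the witnesses. If it certifies a fraction $\lambda$ from $N$ observations, then a classifier trained on $N\min\{1/\lambda,\sqrt{N\lambda}\}$ observations, up to logarithmic factors, certifies almost the same fraction. This holds for each pair of distributions on any sample space, and the training size cannot be reduced by more than logarithmic factors. Classification can therefore be polynomially suboptimal. Its price has a phase transition at $\lambda=N^{-1/3}$, where $N^{4/3}$ observations are needed. The proof rests on a new result about dependent signs: if they are hard to predict from one another, a random subsample of them consists of a few witnesses and otherwise of fair coins.
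\end{abstract}

\noindent\emph{Keywords:} two-sample testing, distributional witnesses, classification, subsampling

\section{Introduction}

A rejection by a two-sample test shows that two distributions $P$ and $Q$ differ, but not by how much. N\"af, Michel and Meinshausen \cite{NMM} proposed to report a high-probability lower bound (HPLB) for $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ as well. This is a statistic $\hat\lambda$ with $\Prob(\hat\lambda>\TV(P,Q))\le\alpha$. Its interpretation comes from the decomposition
\begin{equation}\label{mix}
P=t\,H_P+(1-t)\,H,\qquad Q=t\,H_Q+(1-t)\,H,\qquad t=\TV(P,Q).
\end{equation}
An observation drawn from $H_P$ or $H_Q$ is called a \emph{distributional witness}. The other observations carry no information about the sample they belong to. The question posed in \cite{NMM} is what fraction of the observations can be certified to be witnesses.

The bounds of \cite{NMM} first project the data to the real line with a classifier trained on separate observations. For signals of order $N^{\gamma}$, $-1<\gamma<0$, their adaptive bound attains the rate of the best cutoff \emph{for the given projection}. What is lost by projecting in the first place is left open. A bound could instead look at all observations jointly, and might establish that there are many witnesses without being able to classify a new point.

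We determine this loss for every $\gamma$. The competitors are all bounds that remain valid once the pooled sample and the witnesses are held fixed. To match such a bound at the value $\lambda$, a classifier needs more data by the factor
\begin{equation}\label{price}
R(N,\lambda)=\min\bigl\{1/\lambda,\ \sqrt{N\lambda}\bigr\},
\end{equation}
in the worst case and up to logarithms. The first term is the inverse of the fraction of witnesses, and the second is the square root of their number.

\subsection{Toy motivating example}

Let $P=\mathcal N(-\mu,I_d)$ and $Q=\mathcal N(\mu,I_d)$, with an unknown unit vector $\mu$ and $d=N^{3/2}$. The distance $\TV(P,Q)$ is about $0.68$. However, $N$ observations reveal little about the direction of $\mu$, and the best classifier trained on them has an advantage over guessing of order $\sqrt{N/d}=N^{-1/4}$.

Now attach the labels $\sigma_i=\pm1$ to the observations $Z_i$ and compute $\sum_{i\ne j}\sigma_i\sigma_j\langle Z_i,Z_j\rangle$. This statistic is of order $N^2$. Ignoring logarithms, $w$ witnesses can shift its conditional mean by at most $w^{3/2}\sqrt d$, wherever they are placed. It thus certifies a fraction $(N/d)^{1/3}=N^{-1/6}$, for which a classifier would need $N^{7/6}$ observations. Our main result shows that no other example has a larger gap at this value of $\lambda$.

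\subsection{Contribution and relation to other work}

For testing $P=Q$, classifiers are known to be rate optimal, or nearly so, in several specific models \cite{KRSW,GHP}. Finite-sample lower bounds on $\TV(P,Q)$ from a fitted kernel function are given in \cite{Inouzhe}, while distribution-free upper bounds are necessarily trivial \cite{HB}. Bounds on the number of units affected by a treatment are a close relative, studied for real outcomes in \cite{CDLM,DuLi}. In particular models, the best attainable accuracy can be estimated from fewer observations than are needed to attain it \cite{JHFW,KV}. The general reduction closest to ours is that of Kothari and Livni \cite{KL}, who turn a test on $N$ observations against purely random labels into an agnostic learner on $O(N^3)$ observations, at fixed accuracy. Our contributions are the following.

\begin{itemize}
\item[] \textbf{A classifier for every bound:} Theorem \ref{upper} turns an arbitrary bound on the fraction of witnesses into a learning algorithm with overhead \eqref{price}. No model is assumed, and one algorithm serves all pairs $(P,Q)$ at once.
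\item[] \textbf{Sharp rates:} Theorem \ref{lower} shows that the overhead is necessary. This gives the exact exponent over the whole range $-1<\gamma<0$ considered in \cite{NMM}.
\item[] \textbf{Witnesses in a subsample:} Theorem \ref{sub} represents a random subsample of an arbitrary vector of signs by witnesses and fair coins. The fraction of witnesses is essentially at most the leave-one-out predictability of the signs.
\end{itemize}

Several ingredients come from elsewhere. The Gaussian construction adapts the analysis of mean testing under oblivious contamination in \cite{CHLLN}, where the cubic relation of the toy example appears. Revealing random coordinates to remove dependence is the pinning argument of \cite{Montanari,RT}, which is combined with subsampling in \cite{BV}. Building a learner from a leave-one-out rule goes back to \cite{HLW}, and we use the reverse martingale argument of \cite{ACSZ} to get a statement in probability. Theorem \ref{sub} is similar in spirit to presampling in cryptography \cite{Unruh}, which compares a source with one that has some bits fixed. The main new tools are the marking scheme of Section \ref{tech} and Lemma \ref{leak}, which controls the information that the marks reveal.

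Section \ref{meth} defines the class of bounds and gives two members of it. Section \ref{guar} states the main results and Section \ref{disc} discusses them. All proofs are in the appendix.

\section{Theory and methodology}\label{meth}

\textbf{Setup and notation:} We observe independent copies $(Z_i,\sigma_i)$ of a pair $(Z,\sigma)$. The label $\sigma$ is a fair sign, and $Z$ takes values in a measurable space $\X$, with law $P$ if $\sigma=-1$ and $Q$ if $\sigma=1$. A \emph{classifier} is a measurable $h:\X\to[-1,1]$, and its \emph{advantage} is $A(h)=\E[\sigma h(Z)]$. For the projection $\rho=(1+h)/2$ we have $A(h)=\int_0^1[P(\rho\le t)-Q(\rho\le t)]\,dt$, so that
\[
A(h)\le\lambda(\rho):=\sup_t\,[P(\rho\le t)-Q(\rho\le t)]\le\TV(P,Q).
\]
A \emph{learner} maps labelled observations to a classifier. We write $\sigma_{-j}$ for a vector without its $j$th entry, and $\sigma_T$, $\sigma_{>k}$ for subvectors. The letters $c,C$ denote positive universal constants whose values may change.

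For $s\in\{-1,0,1\}^N$, let $|s|$ be the number of nonzero entries. Let $U_s$ be the law of a sign vector that equals $s_i$ where $s_i\neq0$ and has independent fair signs elsewhere. In \eqref{mix}, put $s_i=\sigma_i$ for a witness and $s_i=0$ otherwise. Given $s$ and $Z_1,\dots,Z_N$, the labels then have law $U_s$. This motivates the following definition.

\begin{definition}\label{def}
A statistic $\hat\lambda:\X^N\times\{-1,1\}^N\to[0,1]$ is a \emph{witness HPLB} at level $\alpha$ if
\[
\Prob_{\sigma\sim U_s}\bigl(\hat\lambda(z,\sigma)>|s|/N\bigr)\le\alpha
\qquad\text{for all }z\in\X^N,\ s\in\{-1,0,1\}^N.
\]
\end{definition}

For $s=0$ this is the conditional validity enjoyed by permutation tests. Since $|s|$ is binomial with mean $N\,\TV(P,Q)$, a binomial confidence limit turns a witness HPLB into an HPLB. The adaptive bound of \cite{NMM} is built in these two steps. Definition \ref{def} covers every bound that is valid, for all sizes of the two samples, when the labels of the non-witnesses are permuted at random.

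\subsection{Classification bound}

For a fixed classifier $h$ and $\theta\in(0,1]$, define
\begin{equation}\label{cb}
\hat\lambda^{h,\theta}=\frac1{1+\theta}\Bigl[\frac1N\sum_{i=1}^N\Bigl(\sigma_ih(Z_i)-\frac\theta2h(Z_i)^2\Bigr)-\frac{\log(1/\alpha)}{\theta N}\Bigr]_+ .
\end{equation}
This is a standard exponential bound. The quadratic term rewards a classifier for abstaining, which allows rates faster than $N^{-1/2}$.

\begin{proposition}\label{p1}
$\hat\lambda^{h,\theta}$ is both a witness HPLB and an HPLB for $\TV(P,Q)$ at level $\alpha$.
\end{proposition}

\subsection{A bound without a classifier}

Let $\X=\R^d$, fix $\lambda\in(0,1]$ and put $w=N\lambda$. Let $\Gamma$ have entries $\langle z_i,z_j\rangle$ off the diagonal and zeros on it. Write $\|\Gamma\|$ for its operator norm and $\hat k$ for the number of nonzero $z_i$. Define
\begin{equation}\label{qb}
\hat\lambda_{quad}=\lambda\,\Ind\Bigl\{\sigma^\top\Gamma\sigma>\max_{|s|\le w}s^\top\Gamma s+\|\Gamma\|\sqrt{(4w+2\hat k)/\alpha}\Bigr\}.
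\end{equation}

\begin{proposition}\label{p2}
$\hat\lambda_{quad}$ is a witness HPLB at level $\alpha$.
\end{proposition}

\section{Theoretical guarantees}\label{guar}

\subsection{The price of classification}

Our main result applies as soon as a bound reaches $\lambda$ with a probability above its level.

\begin{theorem}\label{upper}
For $\alpha,\delta,\varepsilon\in(0,1)$ there is a constant $C_0=C_0(\alpha,\delta,\varepsilon)$ with the following property. Let $\hat\lambda$ be a witness HPLB at level $\alpha$ on $N$ observations, and let $C_0/N\le\lambda\le1$. Then there are $\theta\in(0,1]$ and a learner that uses at most
\[
C_0\,N\,R(N,\lambda)\,\log^4(N\lambda)
\]
observations, whose output $\hat h$ satisfies, for every pair $(P,Q)$,
\[
\Prob(\hat\lambda\ge\lambda)\ge\alpha+\delta\quad\Longrightarrow\quad
\Prob\bigl(A(\hat h)\ge(1-\varepsilon)\lambda\ \text{ and }\ \hat\lambda^{\hat h,\theta}\ge(1-\varepsilon)\lambda\bigr)\ge1-\varepsilon .
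\]
Here $\hat\lambda^{\hat h,\theta}$ is evaluated on an independent test set of size at most $C_0N$.
\end{theorem}

In particular, every lower bound on the training size needed for classification limits all witness HPLBs. The next result shows that the overhead is needed, even if the best cutoff is supplied by an oracle.

\begin{theorem}\label{lower}
For $\alpha\in(0,1)$ there are $c_0,R_0>0$ with the following property. Whenever $R=R(N,\lambda)\ge R_0$, there is a family $\mathcal C$ of pairs of distributions on some $\R^d$ such that:
\begin{itemize}
\item[(i)] $\Prob(\hat\lambda_{quad}=\lambda)\ge0.9$ with $N$ observations, for every pair in $\mathcal C$;
\item[(ii)] for every projection $\hat\rho$ learned from at most $c_0NR/\log R$ observations, some pair in $\mathcal C$ has $\Prob(\lambda(\hat\rho)\ge\lambda/2)\le0.1$.
\end{itemize}
\end{theorem}

Substituting $\lambda=N^\gamma$ in the two theorems gives the following.

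\begin{corollary}
Let $\lambda=N^\gamma$ with $-1<\gamma<0$, and fix $\varepsilon\le1/2$ and $\alpha+\delta\le0.9$. The smallest training size for which the conclusion of Theorem \ref{upper} holds, for all sample spaces and all witness HPLBs, is $N^{e(\gamma)+o(1)}$, where
\[
e(\gamma)=\begin{cases}(3+\gamma)/2,&-1<\gamma\le-1/3,\\ 1-\gamma,&-1/3\le\gamma<0.\end{cases}
\]
\end{corollary}

The exponent tends to $1$ at both ends of the range. Its maximum is $4/3$.

\subsection{Witnesses in a random subsample}

Theorem \ref{upper} follows by duality from a statement about an arbitrary random vector $\sigma\in\{-1,1\}^m$. For $\theta>0$, let
\[
\phi_\theta(x)=\max_{|h|\le1}(hx-\theta h^2)=\begin{cases}x^2/(4\theta),&|x|\le2\theta,\\|x|-\theta,&|x|>2\theta,\end{cases}
\qquad
L_\theta(\sigma)=\frac1m\sum_{j=1}^m\E\,\phi_\theta\bigl(\E[\sigma_j\mid\sigma_{-j}]\bigr).
\]
Thus $L_\theta(\sigma)$ is the best penalized advantage in predicting one sign from the others. A \emph{$p$-subset} of a finite set contains each element independently with probability $p$.

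\begin{definition}
Let $T$ be a $p$-subset of the coordinates, independent of $\sigma$. We call $\sigma$ \emph{$(p,w,\eta)$-representable} if there is a random triple $(T',s,\sigma')$ such that $T'$ is a $p$-subset, $s\in\{-1,0,1\}^{T'}$ has $\E|s|\le w$, the vector $\sigma'$ has law $U_s$ given $(T',s)$, and the laws of $(T,\sigma_T)$ and $(T',\sigma')$ are within total variation distance $\eta$.
\end{definition}

\begin{theorem}\label{sub}
Let $\varepsilon\in(0,1/4]$, $\lambda\in(0,1]$, $n\ge1/\lambda$ and $\theta=\varepsilon^2/(4n\lambda)$. Assume that
\begin{equation}\label{size}
m\ge C\varepsilon^{-3}\,n\,R(n,\lambda)\log^4(e/\theta).
\end{equation}
Then every random $\sigma\in\{-1,1\}^m$ with $L_\theta(\sigma)\le\lambda$ is $\bigl(n/m,\ n(L_\theta(\sigma)+C\varepsilon\lambda),\ C\varepsilon\bigr)$-representable. If $R(n,\lambda)=1/\lambda$, the error $C\varepsilon$ in the last entry can be replaced by zero.
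\end{theorem}

\section{Discussion}\label{disc}

We have found the exponent of the training size at which classification matches every bound on the fraction of witnesses. Three limitations remain. The upper and lower bounds differ by logarithmic factors. The learner of Theorem \ref{upper} solves a convex program of exponential size, so the theorem concerns data and not computation. Finally, the competitors must satisfy Definition \ref{def}, with labels of equal probability. The theorem makes no claim about HPLBs that are valid only on average over the pooled sample.

\appendix
\section{Proofs}

We first describe the main ideas. If the labels of a large data set are hard to predict, Theorem \ref{sub} says that a subsample looks as if it had few witnesses. A witness HPLB must then be small on most subsamples. The minimax theorem turns this into a single prediction rule that performs well on every data set whose subsamples give a large bound.

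For Theorem \ref{sub} we visit the signs in turn and mark some as witnesses, with probabilities chosen to cancel their conditional bias. The difficulty is that a mark reveals information about the signs not yet visited, which creates new bias. We cancel the bias only down to a level $\tau$, and record only a fraction of order $\tau$ of the witnesses. Lemma \ref{leak} shows that the new bias is then harmless. Pinning removes the remaining dependence. The same subsampling serves both purposes, which leaves a relative entropy of order $\tau^2n\lambda$ and explains the term $\sqrt{n\lambda}$. Alternatively, the bias can be cancelled exactly at the cost of $\tau n$ additional witnesses, which explains the term $1/\lambda$.

The lemmas are collected in Section \ref{tech} and do not depend on the other proofs.

\subsection{Proofs for Section \ref{meth}}

\begin{proof}[Proof of Proposition \ref{p1}]
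Let $Y=\sum_i(\sigma_ih(z_i)-\theta h(z_i)^2/2)$. Since $\cosh x\le e^{x^2/2}$, we have $\E e^{\theta Y}\le e^{\theta|s|}$ under $U_s$. Averaging over the binomial variable $|s|$ gives $\E e^{\theta Y}\le\exp(\theta(1+\theta)N\,\TV(P,Q))$. Both claims follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Only the case $|s|<w$ needs an argument. Under $U_s$, the form $\sigma^\top\Gamma\sigma$ has mean $s^\top\Gamma s$. Its variance is at most $4\|\Gamma s\|^2+2\sum_{i,j}\Gamma_{ij}^2\le(4w+2\hat k)\|\Gamma\|^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Proofs for Section \ref{guar}}

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to treat $\varepsilon\le1/4$ and to prove the conclusion with $C\varepsilon$ in place of $\varepsilon$. Put
\[
K=\lceil8\delta^{-2}\log(2/\varepsilon^2)+\varepsilon^{-4}\rceil,\qquad n=2KN,\qquad\theta=\varepsilon^2/(4n\lambda),
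\]
and assume $N\lambda\ge4/(\delta\varepsilon^2)$. Let $M$ be the smallest integer $m$ satisfying \eqref{size}. The learner will use $2M$ observations, which is of the stated order.

\emph{Step 1: a test with small errors.} For a labelled data set indexed by $T$, let $F$ be the fraction of ordered $N$-tuples of distinct indices on which $\hat\lambda\ge\lambda$. Define
\[
\psi=\Ind\{|T|\ge(1-\varepsilon)n,\ F\ge\alpha+\delta/2\}.
\]
We claim that
\begin{equation}\label{null}
\E_{\sigma\sim U_s}\psi\le\varepsilon^2\qquad\text{whenever }|s|\le(1-2\varepsilon)\lambda n.
\end{equation}
We may assume $|T|\ge(1-\varepsilon)n\ge KN$, so that $|s|/|T|\le(1-\varepsilon)\lambda$. By Chebyshev's inequality, the fraction of tuples with at least $\lambda N$ witnesses is at most $1/(\varepsilon^2\lambda N)\le\delta/4$. Hence $F\le F'+\delta/4$, where $F'$ is the fraction of tuples on which $\hat\lambda$ exceeds the tuple's own fraction of witnesses. Now $F'$ is an average, over all choices of $K$ disjoint tuples, of means of $K$ independent indicators with expectations at most $\alpha$. Jensen's inequality and Hoeffding's exponential bound \cite[Section 5]{Hoeffding} give $\Prob(F'\ge\alpha+\delta/4)\le e^{-K\delta^2/8}$. This proves \eqref{null}.

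For a data set $(z,\sigma)$ of size $m\ge M$, let $\bar\psi(z,\sigma)$ be the mean of $\psi(z_T,\sigma_T)$ over an $(n/m)$-subset $T$. Suppose the data come from a pair with $\Prob(\hat\lambda\ge\lambda)\ge\alpha+\delta$. The same exponential bound, and Chebyshev's inequality for $|T|$, give
\begin{equation}\label{alt}
\E(1-\bar\psi)\le e^{-K\delta^2/2}+1/(\varepsilon^2n)\le\varepsilon^2.
\end{equation}

\emph{Step 2: a leave-one-out rule.} Fix $m\ge M$ and $z\in\X^m$, and let $\sigma$ have any law on $\{-1,1\}^m$. If $L_\theta(\sigma)\le\lambda$, then Theorem \ref{sub}, \eqref{null} and Markov's inequality yield
\[
\E\bar\psi(z,\sigma)\le C\varepsilon+\varepsilon^2+\frac{L_\theta(\sigma)+C\varepsilon\lambda}{(1-2\varepsilon)\lambda}.
\]
Therefore $L_\theta(\sigma)\ge\lambda\,\E\bar\psi(z,\sigma)-C\varepsilon\lambda$. This is also true, trivially, if $L_\theta(\sigma)>\lambda$. By definition, $L_\theta(\sigma)$ is the maximum of $m^{-1}\sum_j\E[\sigma_jh_j-\theta h_j^2]$ over functions $h_j(\sigma_{-j})\in[-1,1]$. This expression is concave in $(h_j)$ and linear in the law of $\sigma$, and both range over compact convex sets of finite dimension. By the minimax theorem there are $h_1,\dots,h_m$ with
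\begin{equation}\label{loo}
\frac1m\sum_{j=1}^m\bigl(\sigma_jh_j(\sigma_{-j})-\theta h_j(\sigma_{-j})^2\bigr)\ge\lambda\bar\psi(z,\sigma)-C\varepsilon\lambda\qquad\text{for every }\sigma.
\end{equation}
The solutions form a compact convex set, and we select the one of smallest Euclidean norm. It is a Borel function of the finite vector $\bar\psi(z,\cdot)$. By uniqueness, it is equivariant under permutations of the observations. So $h_j=\mathsf h_m(z_j;D)$, where $D$ consists of the other $m-1$ labelled observations and $\mathsf h_m$ is measurable and symmetric in $D$.

\emph{Step 3: the learner.} Let $D_m$ denote the first $m$ training observations, and put
\[
\hat h=\frac1M\sum_{m=M+1}^{2M}\mathsf h_m(\,\cdot\,;D_{m-1}),\qquad X_m=\sigma_m\mathsf h_m(Z_m;D_{m-1}),\qquad u_a(x)=x-a\theta x^2.
\]
Let $t=\theta/16$. Since $e^y\le1+y+y^2$ for $|y|\le1$, every random $X\in[-1,1]$ satisfies
\[
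\E e^{-tu_{1/2}(X)}\le e^{-t\E u_1(X)},\qquad \E e^{tu_{1/2}(X)}\le e^{t\E u_{1/4}(X)}.
\]
Apply the first inequality to $X_m$ in decreasing order of $m$, conditionally on the unordered sample $D_m$ and on all later observations. The conditional mean of $u_1(X_m)$ is then the left side of \eqref{loo}. Apply the second in increasing order of $m$, conditionally on $D_{m-1}$. By Markov's inequality for the two resulting supermartingales, with probability at least $1-2\varepsilon$,
\[
\frac1M\sum_m\E[u_{1/4}(X_m)\mid D_{m-1}]\ge\frac\lambda M\sum_m\bar\psi(D_m)-C\varepsilon\lambda-\frac{2\log(1/\varepsilon)}{tM}.
\]
The last term is at most $C\varepsilon\lambda$ by \eqref{size}. By \eqref{alt}, the average of the $\bar\psi(D_m)$ is at least $1-\varepsilon$ with probability at least $1-\varepsilon$. Write $\theta'=\theta/4$ and $v=\E[\hat h(Z)^2\mid\hat h]$. Concavity of $u_{1/4}$ gives, with probability at least $1-3\varepsilon$,
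\begin{equation}\label{adv}
A(\hat h)-\theta'v\ge(1-C\varepsilon)\lambda.
\end{equation}

\emph{Step 4: the test set.} Evaluate $\hat\lambda^{\hat h,\theta'}$ on $N'=\lceil2\log(e/\alpha)/(\varepsilon^2\theta'\lambda)\rceil\le C_0N$ observations. The summands in \eqref{cb} have mean $A(\hat h)-\theta'v/2$ and variance at most $3v$. Their average falls more than $\varepsilon\lambda+\theta'v/2$ below this mean with probability at most $3/(2N'\varepsilon\lambda\theta')\le\varepsilon$. Together with \eqref{adv}, this shows that $\hat\lambda^{\hat h,\theta'}\ge(1-C\varepsilon)\lambda$ with probability at least $1-4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $w=N\lambda$, $q=\lambda R\le1$ and $k=qN=wR\ge R^3$. Let $d=\lfloor c_1kR^3/\log R\rfloor$. We choose $c_1$ small in terms of $\alpha$, and then $c_0$ small and $R_0$ large. In particular $d\ge k$. The family $\mathcal C$ consists of the pairs
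\[
P=(1-q)\delta_0+q\,\mathcal N(-\mu,I_d),\qquad Q=(1-q)\delta_0+q\,\mathcal N(\mu,I_d),\qquad 1/2\le\|\mu\|\le2,
\]
where $\delta_0$ is the point mass at the origin.

(i) Each of the five events below has probability at least $0.99$. The first is $k/2\le\hat k\le2k$. For the nonzero observations, the vectors $\sigma_iZ_i$ are independent $\mathcal N(\mu,I_d)$. Split them into a coordinate $t_i\sim\mathcal N(\|\mu\|,1)$ along $\mu$ and a remainder $G_i\sim\mathcal N(0,I_{d-1})$. Accordingly $(\sigma_i\sigma_j\Gamma_{ij})=\Gamma^{\parallel}+\Gamma^{\perp}$. This change of signs leaves the threshold in \eqref{qb} unchanged, and $\sigma^\top\Gamma\sigma$ is the sum of all entries of $\Gamma^{\parallel}+\Gamma^{\perp}$.

The second event is that $\sum t_i\ge k/5$ and $\sum t_i^2\le12k$. Then the entries of $\Gamma^\parallel$ sum to at least $k^2/25-12k$. Moreover $\|\Gamma^\parallel\|\le12k$, and $s^\top\Gamma^\parallel s\le12wk$ for $|s|\le w$.

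The third event is that the entries of $\Gamma^\perp$ sum to at least $-Ck\sqrt d$, by Chebyshev's inequality. The fourth is that the Gram matrix of the $G_i$ is within $C\sqrt{kd}$ of $(d-1)I$ in operator norm \cite[Theorem 4.6.1]{Vershynin}, which gives $\|\Gamma^\perp\|\le C\sqrt{kd}$.

For the fifth, note that $s^\top\Gamma^\perp s=\|\sum s_iG_i\|^2-\sum s_i^2\|G_i\|^2$. The two terms are distributed as $|s|\chi^2_{d-1}$ and $\chi^2_{|s|(d-1)}$. We use $\Prob(|\chi^2_r-r|>2\sqrt{rx}+2x)\le2e^{-x}$ \cite{LM} with $x=2w\log(4eR)\le Cd$, and a union bound over at most $(4eR)^w$ vectors $s$. This gives $\max_{|s|\le w}s^\top\Gamma^\perp s\le Cw^{3/2}\sqrt{d\log R}$.

Both $k\sqrt d$ and $w^{3/2}\sqrt{d\log R}$ are at most $\sqrt{c_1}\,k^2$. On the five events, the statistic in \eqref{qb} therefore exceeds its threshold by at least $k^2(1/25-C/R-C\sqrt{c_1/\alpha})>0$.

(ii) Let $M\le c_0NR/\log R$ be the training size. Give the learner $r=\lceil CR^2\rceil$ further draws from each of $\mathcal N(\pm\mu,I_d)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, it can use them to choose a cutoff for $\hat\rho$. With probability at least $0.99$, the resulting classifier $h$ has $A(h)\ge\lambda(\hat\rho)-q/(4R)=\lambda(\hat\rho)-\lambda/4$.

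Draw $\mu$ from the prior $\mathcal N(0,I_d/d)$. Given $j$ nonzero observations, the posterior is $\mathcal N(\hat\mu,I_d/(d+j))$, and $\E\|\hat\mu\|^2=j/(d+j)$. With $G$ standard normal,
\[
A(h)/q=\tfrac12\,\E_G[h(\mu+G)-h(-\mu+G)].
\]
This is a $1$-Lipschitz function of $\mu$, so its posterior variance is at most $1/d$ by the Gaussian Poincar\'e inequality. Its posterior mean is bounded in absolute value by the total variation distance between the two predictive normal laws, which is at most $\|\hat\mu\|$. Hence $\E A(h)^2\le q^2(qM+2r+1)/d$, and
\[
\Prob(\lambda(\hat\rho)\ge\lambda/2)\le0.01+16R^2(qM+2r+1)/d\le0.05.
\]
The prior gives mass at least $1/2$ to $\{1/2\le\|\mu\|\le2\}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
Lemma \ref{rep} gives the result up to a constant factor in the number of witnesses. To remove this factor, we first take out the bias that can be predicted from coordinates outside the subsample. Write $L=L_\theta(\sigma)$, $R=R(n,\lambda)$ and $\Lambda=\log(e/\theta)$, and set
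\[
\vartheta=\theta/\varepsilon,\qquad1/\tau=2\lceil R/\varepsilon\rceil,\qquad J=\lceil\Lambda^2/\varepsilon^2\rceil,\qquad\kappa=nJ/(\tau m).
\]
Then $\vartheta\le\tau$, and $\kappa\le c/\Lambda^2$ by \eqref{size}.

Let $G_1,\dots,G_m,t$ be independent and uniform on $\{1,\dots,J\}$, and independent of $\sigma$. Put $I=\{j:G_j=t\}$. For each $j$,
\[
\mu^j_u=\E[\sigma_j\mid G,\ (\sigma_i:i\ne j,\ G_i\le u)],\qquad u=0,\dots,J,
\]
is a martingale that does not depend on $G_j$ and ends at $\E[\sigma_j\mid\sigma_{-j}]$. For $j\in I$, put $a_j=\mu^j_{t-1}$ and $b_j=\mu^j_t$. By Lemma \ref{huber}(a) and (c),
\[
\frac1J\sum_{u}\E\phi_\theta(\mu^j_u-\mu^j_{u-1})\le\E\phi_\theta\Bigl(\Bigl[\frac1J\sum_u(\mu^j_u-\mu^j_{u-1})^2\Bigr]^{1/2}\Bigr)\le\frac{C\Lambda}{\sqrt J}\,\E\phi_\theta(\mu^j_J).
\]
Together with Jensen's inequality, this gives
\begin{equation}\label{centre}
\E\sum_{j\in I}\phi_\theta(a_j)\le\frac{mL}J,\qquad\E\sum_{j\in I}\phi_\theta(b_j-a_j)\le\frac{C\varepsilon mL}J.
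\end{equation}

Let $\tilde a_j=\sgn(a_j)(|a_j|-\theta)_+$. Then $|\tilde a_j|\le\phi_\theta(a_j)$ and $\phi_\vartheta(a_j-\tilde a_j)\le\varepsilon\phi_\theta(a_j)$. Independently for each $j\in I$ with $\sigma_j=\sgn(\tilde a_j)$, declare $j$ a witness with probability $2|\tilde a_j|/(1+|\tilde a_j|)$. Given the signs with $G_i<t$, this happens with probability at most $(1+\theta)|\tilde a_j|$. So the set $W$ of these witnesses has $\E|W|\le(1+\theta)mL/J$.

Let $\Theta$ consist of $G$, $t$, $W$ and the signs with $G_i<t$. It determines $\sigma_W$. Let $B$ be the quantity in Lemma \ref{rep}, with parameter $\vartheta$, for the conditional law of $\sigma_{I\setminus W}$ given $\Theta$. Given $G$, $t$, $W\setminus\{j\}$ and the other signs with $G_i\le t$, a direct calculation shows that $\sigma_j\Ind\{j\notin W\}$ has mean $(b_j-\tilde a_j)/(1+|\tilde a_j|)$. Lemma \ref{huber}(a) and (b), the inequality $\phi_\vartheta\le\phi_\theta$ and \eqref{centre} give
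\[
\E B\le\E\sum_{j\in I}\phi_\vartheta(b_j-\tilde a_j)+\vartheta\,\E|W|\le\frac{C\varepsilon mL}{J},\qquad\text{so that}\qquad\kappa\tau\,\E B\le C\varepsilon n\lambda.
\]

A $\kappa\tau$-subset $T$ of $I$ is an $(n/m)$-subset of all coordinates and is independent of $\sigma$. Given $\Theta$, we keep the coordinates in $T\cap W$ as witnesses and represent $\sigma_{I\setminus W}$ by Lemma \ref{rep}. The first group has expected size at most $(1+\theta)nL$.

If $R=1/\lambda$, use Lemma \ref{rep}(ii). It adds at most $C\varepsilon n\lambda+C\tau n\le C\varepsilon n\lambda$ witnesses on average and has no error. If $R=\sqrt{n\lambda}$, use Lemma \ref{rep}(i). It adds at most $C\varepsilon n\lambda$ witnesses on average. By Jensen's inequality, its average error is at most $C\sqrt{(\tau^2+\vartheta)\varepsilon n\lambda}\le C\varepsilon$.
\end{proof}

\subsection{Technical results}\label{tech}

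Throughout this section, $\theta\in(0,1/2]$, $\phi=\phi_\theta$ and $\Lambda=\log(e/\theta)$.

\begin{lemma}\label{huber}
\begin{itemize}
\item[(a)] $\phi$ is convex and $v\mapsto\phi(\sqrt v)$ is concave. Hence $\phi(ax)\le\max(a,a^2)\phi(x)$ for $a\ge0$, and $\phi(x+y)\le2\phi(x)+2\phi(y)$. Also $x^2/(4|x|+4\theta)\le\phi(x)\le|x|$.
\item[(b)] For $q\in(0,1]$, we have $q\,\phi(x/q)\le\phi(x)+\theta(1-q)$.
\item[(c)] If $(y_k)$ is a finite martingale in $[-1,1]$ with last value $y$, then
\[
\E\phi\bigl([\textstyle\sum_k(y_{k+1}-y_k)^2]^{1/2}\bigr)\le C\Lambda\,\E\phi(y).
\]
\item[(d)] Let $Y$ be a finite sum of martingale differences with conditional variances $V_k$. Let $E_k$ be events whose conditional probability, given the past before step $k$, is at least $1/2$. Then $\E\phi(Y)\le4\,\E\phi([\sum_kV_k\Ind_{E_k}]^{1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the explicit formula, and (b) from $q\phi(x/q)=\max_{|h|\le1}(hx-q\theta h^2)$.

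For (c), let $y^*=\max_k|y_k|$. The inequality of \cite{BDG}, valid for convex $\phi$ with $\phi(0)=0$ and $\phi(2x)\le4\phi(x)$, bounds the left side by $C\E\phi(y^*)$. Doob's inequality gives $t\,\Prob(y^*>t)\le2\E[|y|\Ind\{|y|>t/2\}]$. Since $\phi'(t)/t=\min\{1/(2\theta),1/t\}$,
\[
\E\phi(y^*)\le2\,\E\Bigl[|y|\int_0^{\min(1,2|y|)}\frac{\phi'(t)}t\,dt\Bigr]\le8\Lambda\,\E\phi(y).
\]

For (d), the function $v\mapsto\phi(\sqrt v)$ is a positive mixture of the functions $\min(v,t)$, so it suffices to treat these. Let $V=\sum_kV_k$. Stopping just before the partial sums of the $V_k$ exceed $t$ gives
\[
\E\min(Y^2,t)\le\E\min(V,t)+t\,\Prob(V>t)\le2\,\E\min(V,t).
\]
The increments $v_k$ of $k\mapsto\min(V_1+\dots+V_k,t)$ are predictable and at most $V_k$. Therefore
\[
\E\min(V,t)=\E\sum_kv_k\le2\,\E\sum_kv_k\Ind_{E_k}\le2\,\E\min\Bigl(\sum_kV_k\Ind_{E_k},\,t\Bigr).\qedhere
\]
\end{proof}

\noindent\textbf{The marking scheme:} Let $\sigma\in\{-1,1\}^m$ have an arbitrary law, and let $\kappa,\tau\in(0,1/2]$. Let $g:[-1,1]\to[0,1]$ be such that
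\begin{equation}\label{lip}
g,\quad\sqrt g\quad\text{and}\quad\sqrt{\tau(1-g)}\qquad\text{are $3$-Lipschitz}.
\end{equation}
For $k=1,\dots,m$ in turn, put $b_k=\E[\sigma_k\mid S_{<k},\sigma_{>k}]$. Given $(\sigma,S_{<k})$, draw a mark $S_k\in\{-1,0,1,*\}$ from $\mathsf K(\cdot\mid\sigma_k,b_k)$, where
\[
\mathsf K(0\mid x,b)=\kappa\,g(xb),\qquad\mathsf K(x\mid x,b)=\kappa\tau\,(1-g(xb)),
\]
and the remaining probability goes to $*$. The marks $\pm1$ will be witnesses, the marks $0$ will be candidates for fair coins, and the coordinates marked $*$ will be discarded.

We have $\mathsf K(*\mid x,b)\ge1-\kappa$. As functions of $b$, the entries of $\mathsf K$ are $C\kappa$-Lipschitz and their square roots are $C\sqrt\kappa$-Lipschitz. By construction,
\begin{equation}\label{markov}
S_{>k}\ \text{is independent of}\ \sigma_{\le k}\ \text{given}\ (S_{\le k},\sigma_{>k}).
\end{equation}
The next lemma shows that the marks do not help much in predicting a sign, even for an observer who knows all other signs.

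\begin{lemma}\label{leak}
Let $\kappa\le c/\Lambda^2$ and $\xi_j=\E[\sigma_j\mid\sigma_{-j},S_{<j}]$. Then $\E\phi(\xi_j)\le4\,\E\phi(\E[\sigma_j\mid\sigma_{-j}])$ for every $j$.
\end{lemma}

\begin{proof}
Fix $j$ and write $\xi=\xi_j$. For $k=1,\dots,j$, define
\begin{align*}
f_k&=\E[\sigma_j\mid S_{<k},\ \sigma_{-j}],\\
x_k&=\E[\sigma_j\mid S_{<k},\ (\sigma_i:i\ge k,\ i\ne j)],\\
y_k&=\E[\sigma_j\mid S_{<j},\ (\sigma_i:i\ge k,\ i\ne j)].
\end{align*}
Then $(f_k)$ is a martingale from $f_1=x_1=\E[\sigma_j\mid\sigma_{-j}]$ to $f_j=\xi$. In reverse order, $(y_k)$ is a martingale that ends at $y_1=\xi$. We show that the first fluctuates much less than the second.

For $k<j$, let $\mathcal H_k=(S_{<k},(\sigma_i:i>k,\ i\ne j))$ and $a_k=\E[\sigma_j\mid\mathcal H_k]$. Given $\mathcal H_k$, the variable $b_k$ takes a value $b_k^+$ or $b_k^-$ according to the sign of $\sigma_j$. Put $\Delta_k=b_k^+-b_k^-$, with $\Delta_k=0$ if $|a_k|=1$.

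Write $H^2(W^+,W^-)=\sum_y(\sqrt{W^+(y)}-\sqrt{W^-(y)})^2$. If a sign $\zeta$ has mean $a$, and $Y$ has law $W^\pm$ given $\zeta=\pm1$, then Bayes' formula gives
\begin{equation}\label{bayes}
\E\sqrt{1-\E[\zeta\mid Y]^2}=\sqrt{1-a^2}\,\bigl(1-\tfrac12H^2\bigr),\qquad\operatorname{Var}\E[\zeta\mid Y]\le4(1-a^2)H^2.
\end{equation}
For the second formula, use $\E[\zeta\mid Y=y]-a=(1-a^2)(W^+(y)-W^-(y))/(2\Prob(Y=y))$ and $\Prob(Y=y)\ge\frac14(1-a^2)\max_\pm W^\pm(y)$.

\emph{Step 1: a bound in expectation.} Given $\mathcal H_k$, let $H^2_\sigma$ be the value of $H^2$ between the laws of $\sigma_k$ under $\sigma_j=\pm1$. Define $H_S^2$ in the same way for $S_k$. Then $\Delta_k^2\le4H_\sigma^2$.

For a mark $s\neq*$, the square root of its probability is the Euclidean norm of the vector with entries $[\frac12(1+xb)\mathsf K(s\mid x,b)]^{1/2}$, $x=\pm1$, at $b=b_k^\pm$. By the triangle inequality and $\mathsf K(s\mid x,b)\le\kappa$, this mark contributes at most $2\kappa H_\sigma^2+C\kappa\Delta_k^2$ to $H_S^2$. The mark $*$ has probability at least $1/2$ and contributes at most $C\kappa^2\Delta_k^2$. Hence $H_S^2\le C\kappa H_\sigma^2\le H_\sigma^2/2$.

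Now $x_k=\E[\sigma_j\mid\mathcal H_k,\sigma_k]$ and $x_{k+1}=\E[\sigma_j\mid\mathcal H_k,S_k]$. So \eqref{bayes} yields
\[
\E\sqrt{1-x_{k+1}^2}-\E\sqrt{1-x_k^2}\ge\tfrac1{16}\,\E\bigl[(1-a_k^2)\Delta_k^2\bigr].
\]
The left sides sum to at most $1-\E\sqrt{1-x_1^2}\le\E x_1^2\le\E\xi^2$.

Let $V_k$ be the variance of $f_{k+1}$ given $(S_{<k},\sigma_{-j})$. By \eqref{bayes} and the Lipschitz property of $\sqrt{\mathsf K}$,
\begin{equation}\label{vk}
V_k\le C\kappa(1-f_k^2)\Delta_k^2.
\end{equation}
Since $\E[1-f_k^2\mid\mathcal H_k]\le1-a_k^2$, we conclude that
\begin{equation}\label{ev}
\E\sum_{k<j}V_k\le C\kappa\,\E\xi^2.
\end{equation}

\emph{Step 2: a pathwise bound.} Suppose that $S_k=*$. By \eqref{markov}, the mean of $\sigma_k$ given $(S_{<j},\sigma_{>k})$ is $\beta(b_k)$, where, with $K_\pm=\mathsf K(*\mid\pm1,b)$,
\[
\beta(b)=b+\frac{(1-b^2)(K_+-K_-)}{(1+b)K_++(1-b)K_-}.
\]
The fraction is $C\kappa$-Lipschitz in $b$, so $|\beta(b_k^+)-\beta(b_k^-)|\ge|\Delta_k|/2$. On the event $\Omega=\{\max_k|y_k|\le1/2\}$, Bayes' formula gives
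\[
\log\frac{1+y_k}{1-y_k}-\log\frac{1+y_{k+1}}{1-y_{k+1}}=\log\frac{1+\sigma_k\beta(b_k^+)}{1+\sigma_k\beta(b_k^-)}.
\]
In absolute value, the left side is at most $\frac83|y_k-y_{k+1}|$ and the right side is at least $|\Delta_k|/4$. Put $V^*=\sum_{k<j}V_k\Ind\{S_k=*\}$. By \eqref{vk},
\begin{equation}\label{path}
V^*\le C\kappa\sum_{k<j}(y_k-y_{k+1})^2\qquad\text{on }\Omega.
\end{equation}

\emph{Step 3: combining the bounds.} By \eqref{path} and Lemma \ref{huber}(a) and (c),
\[
\E[\phi(\sqrt{V^*})\Ind_\Omega]\le C\sqrt\kappa\,\Lambda\,\E\phi(\xi).
\]
Doob's inequality gives $\Prob(\Omega^c)\le4\E\xi^2$. So by \eqref{ev}, the Cauchy--Schwarz inequality and $\xi^2\le8\phi(\xi)$,
\[
\E[\phi(\sqrt{V^*})\Ind_{\Omega^c}]\le\sqrt{\Prob(\Omega^c)\,\E V^*}\le C\sqrt\kappa\,\E\phi(\xi).
\]
Lemma \ref{huber}(d), with $E_k=\{S_k=*\}$, now yields
\[
\E\phi(\xi)\le2\,\E\phi(f_1)+2\,\E\phi(\xi-f_1)\le2\,\E\phi(f_1)+C\sqrt\kappa\,\Lambda\,\E\phi(\xi).
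\]
For $c$ small enough the last coefficient is at most $1/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{rep}
Let $\theta\le\tau$, let $1/\tau$ be an even integer, and let $\kappa\le c/\Lambda^2$. Let $\sigma\in\{-1,1\}^m$ be random, and put $B=\sum_j\E\phi(\E[\sigma_j\mid\sigma_{-j}])$. Then $\sigma$ is
\begin{itemize}
\item[(i)] $\bigl(\kappa\tau,\ C\kappa\tau B,\ C\sqrt{(\tau^2+\theta)\kappa\tau B}\bigr)$-representable, and
\item[(ii)] $\bigl(\kappa\tau,\ C\kappa\tau(B+\tau m),\ 0\bigr)$-representable.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g_0(u)=(1-u)(1-|u|)^2$ on $[-1,1]$. Both $g_0$ and $\sqrt{g_0}$ are $3$-Lipschitz, and $|u|\le1-g_0(u)\le3|u|$. Write $\tilde x=x|x|/(|x|+\tau)$. We run the marking scheme with
\[
g(x)=g_0(\tilde x)\ \text{ for (i)},\qquad g(x)=(1-\tau)g_0(x)\ \text{ for (ii)}.
\]
Condition \eqref{lip} holds for (i) because $(d\tilde x/dx)^2\le\min\{1,4|\tilde x|/\tau\}$, and for (ii) because $1-g\ge\tau$. As $b_k$ is a conditional expectation of $\xi_k$, Lemma \ref{leak} gives
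\begin{equation}\label{budget}
\sum_k\E\phi(b_k)\le\sum_k\E\phi(\xi_k)\le4B.
\end{equation}

Let $W=\{k:S_k=\pm1\}$ and $F=\{k:S_k=0\}$. Independently of everything else, draw classes $G_k$ uniformly from $\{1,\dots,1/\tau\}$, and $t$ uniformly from $\{1,\dots,t_0\}$, where $t_0=1/(2\tau)$. Put
\[
F_u=\{k\in F:G_k=u\},\qquad T=W\cup F_t.
\]
Given $\sigma$, $t$ and the earlier marks and classes, $k$ belongs to $T$ with probability $\kappa\tau(1-g)+\kappa g\tau=\kappa\tau$. So $T$ is a $\kappa\tau$-subset independent of $\sigma$. Note also that $\sigma_W=S_W$.

By \eqref{markov}, for $k\in F$ the law of $\sigma_k$ given $(S,\sigma_{>k})$ gives $x=\pm1$ a probability proportional to $(1+xb_k)g(xb_k)$.

\emph{Proof of (ii).} Here $(1+xb)g(xb)$ does not depend on $x$. By backward induction, the signs in $F$ are independent and fair given $S$. Moreover $1-g(xb)\le\tau+3|b|\le4\tau+3\phi(b)$. By \eqref{budget}, $\E|W|\le C\kappa\tau(B+\tau m)$.

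\emph{Proof of (i).} Here $1-g(xb)\le3|\tilde b|\le12\phi(b)$, so $\E|W|\le C\kappa\tau B$. For $k\in F$, the mean of $\sigma_k$ given $(S,\sigma_{>k})$ is $r(b_k)$, where $r(b)=(b-\tilde b)/(1-b\tilde b)$. Given $(S_{<k},\sigma_{>k})$ with $b_k=b$, the event $k\in F$ has probability $\kappa(1-b\tilde b)(1-|\tilde b|)^2$. The product of this probability and $r(b)^2$ is at most
\[
\kappa(b-\tilde b)^2=\frac{\kappa\tau^2b^2}{(|b|+\tau)^2}\le4\kappa\tau\phi(b).
\]
Write $\mathrm{Ent}$ for Shannon entropy, computed at given values of $S$ and $G$. A sign with mean $r$ has entropy at least $\log2-r^2$. By the chain rule in decreasing order of $k$, and \eqref{budget},
\begin{equation}\label{deficit}
D:=\E\bigl[|F|\log2-\mathrm{Ent}(\sigma_F)\bigr]\le16\kappa\tau B.
\end{equation}

Next we reveal the classes below $t$. Let $F_{\le u}=F_1\cup\dots\cup F_u$ and
\[
I(u)=\E\sum_{k\in F}\bigl[\log2-\mathrm{Ent}(\sigma_k\mid\sigma_{F_{\le u}\setminus\{k\}})\bigr].
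\]
This function is nonnegative and nondecreasing, and its $k$th term does not depend on $G_k$. The chain rule over the classes and subadditivity within each class give $D\ge\tau\sum_{u=1}^{1/\tau}I(u-1)\ge I(t_0)/2$.

Let $\Theta=(S,G,t,\sigma_{F_{\le t-1}})$, and put $a_k=\E[\sigma_k\mid\Theta]$ for $k\in F_t$. Consider the relative entropy between the law of $\sigma_{F_t}$ given $\Theta$ and the product of its marginals. A joint entropy is at least the sum of the entropies of each coordinate given all others. The expectation of this relative entropy is therefore at most
\begin{equation}\label{tc}
\frac1{t_0}\sum_{u=1}^{t_0}\tau\bigl(I(u)-I(u-1)\bigr)\le2\tau^2I(t_0)\le4\tau^2D\le64\kappa\tau^3B.
\end{equation}

It remains to control the marginals. Given $(\sigma_{-k},S_{<k})$, the event $k\in F$ has a probability $\kappa q$ with $1-q\le12\phi(b_k)$. The variable $\sigma_k\Ind\{k\in F\}$ has a mean $\kappa x$ with $|x|\le|\xi_k|+3|b_k|$. By \eqref{markov}, $\E[\sigma_k\mid\sigma_{-k},S]=x/q$ for $k\in F$. Jensen's inequality, Lemma \ref{huber}(b) and \eqref{budget} give
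\begin{equation}\label{marg}
\E\sum_{k\in F_t}\phi(a_k)\le C\kappa\tau\sum_k\E[\phi(\xi_k)+\phi(b_k)]\le C\kappa\tau B.
\end{equation}

Put $a_k'=a_k\Ind\{|a_k|>\theta\}$, so that $|a_k'|\le4\phi(a_k)$. Given $\Theta$, let $s_k=S_k$ for $k\in W$. Independently for $k\in F_t$, let $s_k=\sgn(a_k')$ with probability $|a_k'|$, and $s_k=0$ otherwise. By \eqref{marg}, $\E|s|\le C\kappa\tau B$. If $\sigma'\sim U_s$, then given $\Theta$ we have $\sigma'_W=\sigma_W$, and the signs $\sigma'_k$, $k\in F_t$, are independent with means $a_k'$.

Replacing $a_k$ by $a_k'$ adds at most $a_k^2\Ind\{|a_k|\le\theta\}\le4\theta\phi(a_k)$ to the relative entropy. By \eqref{tc} and \eqref{marg}, the conditional laws of $\sigma_T$ and $\sigma'$ have an expected relative entropy of at most $C(\tau^2+\theta)\kappa\tau B$. Since $\Theta$ determines $T$, Pinsker's inequality completes the proof.
\end{proof}

\end{document}
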